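# The Exact Price of Phase in Random Quadratic Equations with Arbitrary Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many more Gaussian samples are needed to identify a structured real vector when the signs of the samples are lost. We show that the worst-case factor, over all structures, is asymptotically $\pi/(\pi-2)\approx 2.752$. The upper bound holds for every symmetric model, signal, error tolerance and noise budget. It is stated in terms of the number of samples that the linear problem actually needs, and it assumes no convexity, restricted isometry or Gaussian width bound. The factor is attained even without noise. The proof treats the unknown signs as a spin glass, and uses ultrametricity to reduce the comparison to two scalar Gaussian inequalities.

## 1 Introduction

**Motivation:** Let $x^*$ belong to a model set $\mathcal M\subset\mathbb R^n$, and let $a_1,a_2,\dots$ be independent standard Gaussian vectors. We compare the observations

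$$y_i=\langle a_i,x^*\rangle\qquad\text{and}\qquad y_i=|\langle a_i,x^*\rangle| .$$

Jagatap and Hegde [1] analyze Model-based CoPRAM for the second problem. Started near $x^*$, it converges with the order of samples that model-based compressive sensing [2] prescribes for the first. They conclude that structured quadratic systems are nearly as easy as their linear counterparts.

That conclusion compares two *sufficient* conditions. So do the other general results we know, which rest on strong restricted isometry [3] or on Gaussian complexity [4, 5, 6]. For convex regularizers, Gaussian width does locate the linear threshold [7]. For nonconvex models it can be far off. An $s$-sparse vector is identified by $s+1$ noiseless samples, although the squared width is of order $s\log(n/s)$.

Sharp comparisons are available in special cases. Injectivity on all of $\mathbb R^n$ takes $2n-1$ magnitudes instead of $n$ linear samples [8]. When $m/n\to\infty$, the Gaussian magnitude map with $m$ rows has condition number tending to $\sqrt{\pi/(\pi-2)}$ [9]. Neither result covers a model whose geometry determines the sample size. We therefore ask: *over all structures, what is the largest factor by which losing the signs can raise the sample complexity?*

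**Our contributions:** We prove that the answer is $\pi/(\pi-2)$. If $m_0$ linear samples identify $x^*$ with probability $1/2$, then $(\pi/(\pi-2)+o(1))m_0$ magnitudes identify it with probability tending to one, uniformly over all models and dimensions. Thus the constant of [9], which comes from a single pair of vectors, cannot be worsened by any high-dimensional structure. As in [1], the signal is fixed before the samples are drawn. The result concerns identifiability, and makes no claim about running time.

**Techniques:** A union bound over sign patterns loses the constant. We instead (i) give each pattern an energy, namely the expected number of further linear samples needed to refute it; (ii) show that this energy responds to new samples like a positive semidefinite quadratic form, whatever the model; and (iii) exchange magnitudes for linear samples at the rate $1-2/\pi$.

Step (iii) is an interpolation in the spirit of Guerra and Toninelli [10]. It uses Panchenko's ultrametricity and synchronization theorems [11–14], Mourrat's idea of enforcing their hypotheses at a maximizer [15], and the control representation of Auffinger and Chen [16]. Our auxiliary tail bounds have analogues for convex cones [17] and finite fields [18]. They borrow the idea of averaging over a random subspace from [19].

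## 2 Background

### 2.1 Structured identifiability

Normalize $\|x^*\|=1$. Let $\mathcal K=-\mathcal K$ be any $\sigma$-compact set of *competitors*, and let $\eta\ge0$. With $A_m$ the matrix of the first $m$ rows, define

$$\tau_{\rm lin}=\min\{m:\|A_mx-A_mx^*\|>\eta\ \text{ for all }x\in\mathcal K\},$$

$$\tau_{\rm ph}=\min\{m:\big\||A_mx|-|A_mx^*|\big\|>\eta\ \text{ for all }x\in\mathcal K\}.$$

Clearly $\tau_{\rm lin}\le\tau_{\rm ph}$. The main example is $\mathcal K=\{x\in\mathcal M:\min_\pm\|x\pm x^*\|>\varepsilon\}$ for a closed symmetric model, such as the rooted tree model of [1]. Suppose that $m\ge\tau_{\rm ph}$ and the magnitudes carry noise of norm at most $\eta/2$. Then every model vector that fits them to within $\eta/2$ is $\varepsilon$-close to $\pm x^*$.

### 2.2 Lower sets and residual sample complexity

A *lower set* is a Borel set $\mathcal D$ of positive semidefinite matrices such that $0\preceq W'\preceq W\in\mathcal D$ implies $W'\in\mathcal D$. Let $b_1,b_2,\dots$ be standard Gaussian rows and $S_m=\sum_{i\le m}b_ib_i^\top$. Put

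$$\tau_W=\min\{m\ge 0:W+S_m\notin\mathcal D\},\qquad R(W)=\mathbb E\tau_W,$$

$$X_W(u_1,\dots,u_L)=R(W)-R\Big(W+\sum_i u_iu_i^\top\Big)\ge0 .$$

We only consider lower sets with $R(0)<\infty$. Splitting the rows into disjoint blocks gives

$$\mathbb P(\tau_W>jt)\le\mathbb P(\tau_W>t)^j. \tag{1}$$

The same inequality holds for $\tau_{\rm ph}$. The variable $\tau_{\rm lin}$ is itself the exit time of a lower set.

### 2.3 Sign patterns as linear systems

Take $x^*$ as the last coordinate axis, and write $a=(\bar a,z)$ and $x=(\bar x,\rho)$. In $\mathbb R^{n+1}$ set

$$a^+=(\bar a,z,0),\qquad a^-=(\bar a,0,z),\qquad \tilde x=(\bar x,\xi),\qquad \xi=(\xi_+,\xi_-)=(\rho-1,\rho+1).$$

Then $\langle a^\pm,\tilde x\rangle=\langle a,x\mp x^*\rangle$. We call the last two coordinates *special*. Define

$$\mathcal D^*=\{W\succeq0:\tilde x^\top W\tilde x\le\eta^2\text{ for some }x\in\mathcal K\text{ with }\rho\ge0\},\qquad W_\sigma=\sum_i a_i^{\sigma_i}(a_i^{\sigma_i})^\top .$$

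Since $\big||s|-|t|\big|=\min_\pm|s\mp t|$ and $\mathcal K=-\mathcal K$,

$$\tau_{\rm ph}>m\iff W_\sigma\in\mathcal D^*\text{ for some }\sigma\in\{\pm\}^m. \tag{2}$$

### 2.4 Ultrametricity and cascades

Fix $d$ and a $d\times d$ matrix $\Lambda$. Consider a sequence of random probability measures $\langle\cdot\rangle$ on matrices $U$ with $d$ rows and $UU^\top=\Lambda$. For independent samples $U_1,U_2,\dots$, put $O_{ij}=U_iU_j^\top$.

A *kernel* is a function $C(O)=\langle O^{\otimes p}v,v\rangle$ with $p\ge1$, $v$ rational and $\|v\|\le1$. Each kernel is the covariance of a Gaussian field indexed by $U$. The Ghirlanda–Guerra identities require

$$\mathbb E\langle fC(O_{1,r+1})\rangle-\frac1r\mathbb E\langle f\rangle\,\mathbb E\langle C(O_{12})\rangle-\frac1r\sum_{j=2}^r\mathbb E\langle fC(O_{1j})\rangle\to0 \tag{3}$$

for every kernel, every $r\ge2$ and every bounded continuous function $f$ of $(O_{ij})_{i,j\le r}$.

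**Fact 2.1 (Panchenko).** *Under (3), every subsequential limit of the array satisfies $O_{ij}=\Psi(\operatorname{tr}O_{ij})$ for $i\ne j$, where $\Psi$ is a deterministic, Lipschitz, nondecreasing map into the positive semidefinite matrices [12, 13]. The array $(\operatorname{tr}O_{ij})_{i\neq j}$ satisfies the scalar Ghirlanda–Guerra identities. It is therefore a limit in law of overlap arrays of finite Ruelle probability cascades [11; 14, Chapter 2].*

We use the following standard consequence. For continuous $\phi\ge0$ of at most quadratic growth, let $D[\phi]=-\mathbb E\log\langle e^{-\phi(z,U\bar a)}\rangle$, where $(\bar a,z)$ is a fresh Gaussian row. A *cascade functional* has the form $\mathcal P[\phi]=\mathbb E\Phi_0(z,g_0)$, where

$$\Phi_r=\phi,\qquad\Phi_{l-1}(z,w)=-\zeta_l^{-1}\log\mathbb E_{g_l} e^{-\zeta_l\Phi_l(z,w+g_l)}. \tag{4}$$

Here $\zeta_l\in(0,1]$, and $g_0,\dots,g_r$ are independent centered Gaussian vectors in $\mathbb R^d$, independent of $z$. Under (3), for any finite list of functions $\phi$, there is a sequence of cascade functionals with

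$$D[\phi]-\mathcal P[\phi]\to0\quad\text{for every }\phi\text{ in the list}. \tag{5}$$

Indeed, the moments of $\langle e^{-\phi}\rangle$ are expectations of continuous functions of the overlaps, and $0\le-\log\langle e^{-\phi}\rangle\le\langle\phi\rangle$ is uniformly integrable. So $D[\phi]$ is continuous in the law of the array. For a cascade it is given by (4) [14, Theorem 2.9]. A last level with $\zeta=1$ accounts for the gap between $\Lambda$ and the largest overlap, which is positive semidefinite by Cauchy–Schwarz.

## 3 The price of phase

Throughout, $\gamma=1-2/\pi$, so that $1/\gamma=\pi/(\pi-2)$.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the following holds for all $n$, $x^*$, $\mathcal K$ and $\eta$. If $\mathbb P(\tau_{\rm lin}\le m_0)\ge1/2$, then*

$$\mathbb P\Big(\tau_{\rm ph}\le\Big(\frac{\pi}{\pi-2}+\delta\Big)m_0+C_\delta\Big)\ge1-\delta .$$

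*Moreover, $\mathbb E\tau_{\rm ph}\le\big(\frac{\pi}{\pi-2}+\delta\big)\mathbb E\tau_{\rm lin}+C_\delta$. In neither statement can $\pi/(\pi-2)$ be replaced by a smaller number, even when $\eta=0$.*

**Proof sketch:** By (2), we must drive $\max_\sigma R(W_\sigma)$ to zero. Call $q(u)=\kappa+u^\top Gu$ a *cost* if $\kappa\ge0$, $G\succeq0$ and $\kappa+\operatorname{tr}G\le1$. The first lemma says that each new row lowers $R$ by approximately a cost.

**Lemma 3.2.** *To every lower set and every $W$ one can assign a cost $q_W$ with the following properties. Fix $L$ and $\sigma\in\{\pm\}^L$. As $R(W)\to\infty$, uniformly over lower sets and dimensions:*

*(a) $X_W(b_1,\dots,b_L)-\sum_i q_W(b_i)\to0$ in mean square;*

*(b) $\mathbb P\big(|X_W(a_1^{\sigma_1},\dots,a_L^{\sigma_L})-\sum_iq_W(a_i^{\sigma_i})|>10\big)\to0$.*

*In addition, $\mathbb EX_W(a_1^{\sigma_1},\dots,a_L^{\sigma_L})^{4/3}\le C_L$ for every $W$.*

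The second lemma gives the exchange rate. Let $\mathcal S_k$ consist of the $k+1$ *sorted* patterns $(+,\dots,+,-,\dots,-)$ of length $k$.

**Lemma 3.3.** *Fix $\beta>0$ and let $k=\lfloor\gamma L\rfloor$. As $L\to\infty$, uniformly over dimensions and finitely supported probability measures $\langle\cdot\rangle$ on costs,*

$$\mathbb E\log\Big\langle \max_{\sigma\in\{\pm\}^L}e^{-\beta\sum_{i\le L}q(a_i^{\sigma_i})}\Big\rangle\le\mathbb E\log\Big\langle \max_{\sigma\in\mathcal S_k}e^{-\beta\sum_{i\le k}q(a_i^{\sigma_i})}\Big\rangle+o(L).$$

Together, the lemmas replace each block of $L$ magnitudes by about $\gamma L$ rows with only $k+1$ sign choices. A union bound over those choices is harmless. This gives $\max_\sigma R(W_\sigma)=o(m_0)$ after slightly more than $m_0/\gamma$ samples. A small further batch then refutes every surviving pattern. Complete proofs are in Appendix A, and sharpness is proved in Section 4.

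**Corollary 3.4.** *Let $f$ be any even, lower semicontinuous regularizer, convex or not. Suppose that with $m_0$ rows, $x^*$ is the unique minimizer of $f$ subject to $Ax=Ax^*$ with probability at least $1/2$. Then with at least $(\pi/(\pi-2)+\delta)m_0+C_\delta$ rows, $\pm x^*$ are the only minimizers of $f$ subject to $|Ax|=|Ax^*|$ with probability at least $1-\delta$.*

This is the case $\eta=0$ and $\mathcal K=\{f\le f(x^*)\}\setminus\{\pm x^*\}$.

## 4 Examples

**Sharpness without noise:** Let $n=t^2$, $x^*=e_1$, $\eta=0$ and

$$\mathcal K=\pm\{e_2+h:\ h\perp e_1,e_2,\ \|h\|^2\le1/t\}.$$

Write $A_m=[g_1,g_2,H]$ with $m$ proportional to $t$, and let $t\to\infty$. With probability tending to one, all singular values of $H$ are $(1+o(1))t$. So $Hh$ ranges over an ellipsoid with semiaxes $(1+o(1))\sqrt t$.

The linear system has a solution in $\mathcal K$ exactly when this ellipsoid contains one of $\pm g_1-g_2$. Both have squared norm $(2+o(1))m$. The magnitude system has a solution exactly when the ellipsoid contains $\sigma\circ g_1-g_2$ for some sign vector $\sigma$. The least squared norm of these vectors is $\sum_i(|g_{1i}|-|g_{2i}|)^2=(2\gamma+o(1))m$.

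Hence $\tau_{\rm lin}/t\to1/2$ and $\tau_{\rm ph}/t\to1/(2\gamma)$ in probability. By (1), the means converge too.

**Sharpness for rooted trees:** Fix a rooted tree model $\mathcal M_s$ with $s\ge2$ and a unit vector $x^*\in\mathcal M_s$. Let $\mathcal K$ consist of the model vectors at distance at least $\sqrt2$ from $\pm x^*$, and let $\eta\to\infty$. Since $A_m^\top A_m/m\to I$, we have $\tau_{\rm lin}\le(1+o(1))\eta^2/2$. The set $\mathcal K$ contains a unit vector orthogonal to $x^*$, so $\tau_{\rm ph}\ge(1-o(1))\eta^2/(2\gamma)$.

## 5 Conclusions

For the purpose of identifying a fixed real signal, a Gaussian magnitude is asymptotically worth at least $1-2/\pi$ of a linear sample under every symmetric structure, and for some structures it is worth no more. Our proof uses compactness and gives no explicit value of $C_\delta$. We do not determine the sharp factor for complex signals, or for recovering all model vectors with one matrix.

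## A Appendix

**Note:** The constants $c,C$ and all $o(\cdot)$ terms are uniform in the dimension and the model. We write $|v|_P^2=v^\top Pv$. We may enlarge $n$ by padding $\bar x$ with zeros.

### A.1 Fluctuations of exit times

**Lemma A.1.** *There is an absolute constant $V$ with $\mathbb EX_W(b)^2\le V$ and $\operatorname{Var}\tau_W\le VR(W)$. If $k\ge(1+\delta)R(W)$, then $\mathbb P(\tau_W>k)\le e^{-c_\delta k}$.*

*Proof.* Let $h=h(W)=\mathbb P(W+bb^\top\notin\mathcal D)$ and $\ell=\log(1/h)$. We first show

$$R(W)\le4e(1+\ell^2). \tag{6}$$

Let $B$ have $t$ standard rows. Let $Y$ be the fraction of unit vectors $w\in\mathbb R^t$ for which the single row $B^\top w$ causes an exit. Since $B^\top ww^\top B\preceq B^\top B$, the event $Y>0$ implies $\tau_W\le t$.

We have $\mathbb EY=h$. If $\varrho$ is the inner product of two independent uniform unit vectors, Gaussian hypercontractivity gives

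$$\mathbb EY^2\le\mathbb Eh^{2/(1+|\varrho|)}\le h^2\,\mathbb Ee^{2\ell|\varrho|}\le2h^2e^{2\ell^2/t}.$$

With $t=\lfloor2\ell^2\rfloor+1$ we get $\mathbb P(\tau_W\le t)\ge1/(2e)$, and (1) yields (6).

Now let $b$ be independent of $b_1,b_2,\dots$, and let $\nu$ be the first $j$ with $W+bb^\top+S_j\notin\mathcal D$. Then $\nu\le\tau_W$, and the Markov property gives

$$X_W(b)=\mathbb E[\tau_W-\nu\mid b]=\mathbb E[R(W+S_\nu)\mid b].$$

Given the $b_i$, the sets $K_j=\{u:W+S_j+uu^\top\notin\mathcal D\}$ increase, have Gaussian measure $h(W+S_j)$, and satisfy $b\in K_\nu$. Therefore $\mathbb P(h(W+S_\nu)\le t)\le t$ for all $t\ge 0$. By (6) and Jensen's inequality, $\mathbb EX_W(b)^2\le V$.

Before the exit, the martingale $(j\wedge\tau_W)+R(W+S_j)$ has increments $1-X$, where $X\geq0$, $\mathbb EX=1$ and $\mathbb EX^2\le V$. This proves the variance bound. Also $\mathbb Ee^{-\lambda X}\le e^{-\theta}$ for $\theta=\lambda-V\lambda^2/2$. So $\exp(\theta(j\wedge\tau_W)+\lambda R(W+S_j))$ is a supermartingale, and $\mathbb P(\tau_W>k)\le e^{\lambda R(W)-\theta k}$. Take $\lambda$ small in terms of $\delta$. ∎

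### A.2 Proof of Lemma 3.2

*Averaging.* Let $B$ have rows $b_1,\dots,b_m$. Let $f$ be a function of $S_m=B^\top B$, and put $F=\mathbb E[f\mid b_1,\dots,b_L]$. For a function $h$ of $L$ rows, set $Jh=\mathbb E_Qh(QB)$, where $Q$ is a uniformly random $L\times m$ matrix with orthonormal rows. Rotation invariance gives

$$\mathbb E[Fh]=\mathbb E[f\,Jh],\qquad\|Jh\|_2^2=\mathbb E[h(QB)h(Q'B)], \tag{7}$$

with $Q'$ an independent copy of $Q$.

If $h$ has only Hermite degrees at least four, Mehler's formula bounds the last expression by $\mathbb E\|QQ'^\top\|^4\,\|h\|_2^2\le3L^4m^{-2}\|h\|_2^2$. Hence the part of $F$ of degree at least four satisfies

$$\|F_{\ge4}\|_2\le2L^2m^{-1}\sqrt{\operatorname{Var}f}. \tag{8}$$

*Part (a).* Write $R=R(W)$ and $f_m=\mathbf 1\{W+S_m\in\mathcal D\}$. Then

$$R(W+S_L)=\sum_{m\ge L}\mathbb E[f_m\mid b_1,\dots,b_L].$$

By Chebyshev's inequality, $\operatorname{Var}f_m\le\min\{1,VR/(m-R)^2\}$. Sum (8) separately over $m\le R/2$, $R/2<m\le2R$ and $m>2R$. The part of $X_W$ of degree at least four then has norm $O(L^2R^{-1/2}\log R)$.

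The mean of $X_W$ is $\mathbb E\min(L,\tau_W)=L-o(1)$, and $X_W$ is even in each row. Let $b^\top Hb-\operatorname{tr}H$ be its degree-two part when $L=1$. For general $L$, the degree-two part in each row differs from this only by the terms with $m<L$, which tend to zero. Thus, in mean square,

$$X_W(b_1,\dots,b_L)=\sum_i(1+b_i^\top Hb_i-\operatorname{tr}H)+o(1),\qquad\|H\|_F^2\le V .$$

Let $G$ be the Frobenius projection of $H$ onto $\{G\succeq0:\operatorname{tr}G\le1\}$, and put $q_W(u)=1-\operatorname{tr}G+u^\top Gu$. It remains to show that $\|H-G\|_F\to0$.

Order the eigenvalues of $H$ by decreasing modulus. Along a subsequence they converge to numbers $h_j$, and $\|H\|_F^2\to\sum h_j^2+\varsigma^2$. By the central limit theorem for the small eigenvalues, $X_W(b)$ converges in law to

$$1+\sum_jh_j(g_j^2-1)+\sqrt2\,\varsigma g_0,$$

with independent standard normal $g_j$. This variable is nonnegative, which forces $\varsigma=0$ and $h_j\ge0$. It also forces $\sum h_j\le1$, because finitely many $g_j$ can be near zero while the centered remainder is nonpositive. So the eigenvalues converge in $\ell_2$ to an admissible sequence, as required.

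*Part (b).* Append $r\ge3$ standard rows to the $L$ signed rows. Let $\Gamma$ be the $2\times2$ Gram matrix of the special columns. Given $\Gamma$, the full Gram matrix has the same law as for $L+r$ standard rows, because the other columns are rotation invariant.

The $2\times2$ Wishart density with $r$ degrees of freedom is proportional to $(\det\Gamma)^{(r-3)/2}e^{-\operatorname{tr}\Gamma/2}$. So the density of our $\Gamma$, relative to the case of $L+r$ standard rows, is at most

$$C_{L,r}(\det\Gamma)^{-L/2}\,\mathbb E\big[e^{\|z\|^2/2};\ \|z\|^2\le\operatorname{tr}\Gamma\big]\le C_{L,r}\Big(\frac{\operatorname{tr}\Gamma}{\det\Gamma}\Big)^{L/2},$$

where $z\in\mathbb R^L$ is standard Gaussian.

For $r=2L+3$ this density has a finite third moment. For $L+r$ standard rows, Lemma A.1 gives $\|X_W\|_2\le(L+r)\sqrt V$. Appending rows only increases $X_W$, so Hölder's inequality gives the moment bound in the lemma.

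For $r=3$, the relative density does not depend on $n$, $\mathcal D$ or $W$. Hence (a) implies that, with probability $1-o(1)$, the drop $X_W$ over all $L+3$ rows is within $1$ of the sum of their costs. Given the signed rows, the extra drop and the extra cost due to the three appended rows are nonnegative, with means at most $3$. Both are therefore at most $9$ with conditional probability at least $1/3$. This proves (b). ∎

### A.3 Tails of arbitrary exponential rate

**Lemma A.2.** *For each $\theta>0$ there is $C_\theta$ such that $\mathbb Ee^{\theta\tau_W}\le C_\theta e^{C_\theta R(W)}$.*

*Proof.* For $W\in\mathcal D$, the variable $q_W(b)$ is a convex combination of $1$ and squared standard normals. So $\mathbb Ee^{-\lambda q_W(b)}\le(1+2\lambda)^{-1/2}$. By Lemma 3.2(a), there are $\lambda$ and $R_0$, depending only on $\theta$, such that $\mathbb Ee^{-\lambda X_W(b)}\le e^{-\theta}$ whenever $R(W)\ge R_0$. The supermartingale of Lemma A.1 therefore controls the time until $R<R_0$. It suffices to bound $\mathbb Ee^{\theta\tau_W}$ when $R(W)<R_0$.

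Concatenate each group of $t=\lceil2R_0\rceil$ rows into one long row. Summing diagonal blocks preserves the semidefinite order, so the grouped process is again governed by a lower set. After replacing $\theta$ by $t\theta$, we may thus assume $h(W)\ge1/2$. This persists as rows are added.

Let $u=e^{-\theta}/2$ and $\psi(W)=\mathbb P(\tau_W>5)$. We claim that there is $\alpha=\alpha(u)>0$ such that

$$\psi(W)\ge u^5\ \Longrightarrow\ \mathbb P\big(\psi(W)-\psi(W+bb^\top)<\alpha\big)\le u. \tag{9}$$

Let $F(g)=\mathbb P(W+gg^\top+S_4\in\mathcal D)$, with Hermite components $F_j$. In (7), take $L=1$ and $m=5$. For even $j$, the map $J$ multiplies squared norms in degree $j$ by $\omega_j=\mathbb E\varrho^j=3/((j+1)(j+3))$. Testing against finite sums of the $F_j/\omega_j$ gives $\sum_j\|F_j\|_2^2/\omega_j\le1$. Hence $\sum_j j^2\|F_j\|_2^2\le3$.

For independent standard $g$ and $b$, the process $Y(t)=F(g\cos t+b\sin t)$ satisfies $\mathbb EY(t)Y(t')=\sum_j\|F_j\|_2^2\cos^j(t-t')$. So it is twice differentiable in mean square, with $\|Y''\|_2\le3$ and $Y'(0)=\langle\nabla F(g),b\rangle$.

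The function $F$ has mean $\psi(W)$ and vanishes on a set of measure at least $1/2$. The Gaussian $L^1$ Poincaré inequality therefore gives $\mathbb E\|\nabla F\|\ge cu^5$. For any event $E$ determined by $b$ with $\mathbb P(E)\ge u$, the Gaussian small-ball bound gives $\mathbb E[\mathbf 1_E|\langle v,b\rangle|]\ge cu^2\|v\|$ for all $v$.

The outer product of $g\cos t\pm b\sin t$ with itself is at most $gg^\top+bb^\top$. Consequently

$$\mathbb E\big[\mathbf 1_E\big(\psi(W)-\psi(W+bb^\top)\big)\big]\ge\mathbb E\big[\mathbf 1_E\big(Y(0)-\min_\pm Y(\pm t)\big)\big]\ge cu^7t-3t^2 .$$

Let $\alpha>0$ be the maximum of the right side over $t$. Taking $E$ to be the event in (9) would give a contradiction if $\mathbb P(E)\ge u$. This proves the claim.

By (9), $e^{\theta j}u^{-\psi(W+S_j)/\alpha}$ is a supermartingale until $\psi<u^5$. After that, (1) bounds the probability of surviving $5j$ more rows by $u^{5j}$. Since $e^\theta u=1/2$, both stages have bounded exponential moments. ∎

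### A.4 Signs chosen in advance

From now on $\mu\ge\mathbb E\tau_{\rm lin}$ is finite.

**Lemma A.3.** *Let $W$ be the Gram matrix of $K\ge(1+\delta)\mu$ independent rows, each of a prescribed kind: $a^+$, $a^-$ or standard. Then $\mathbb P(W\in\mathcal D^*)\le C_\delta e^{-c_\delta K}$. In particular, $R(0)<\infty$ for $\mathcal D^*$.*

*Proof.* By monotone convergence we may assume that $\mathcal K$ is compact. We may also assume that $K$ is large. Below, $x$ ranges over competitors with $\rho\ge0$, for which $|\xi_-|\ge|\xi_+|$. Fix $\epsilon>0$ with $(1-7\epsilon)(1+\delta)\ge1+\delta/2$.

Write the matrix of rows as $[\bar A,B]$, where $B$ holds the special columns. Ignore each kind with fewer than $\epsilon K$ rows. With probability $1-Ce^{-cK}$, the special Gram matrix of every remaining kind is at least $1-\epsilon$ times its mean. Then

$$\|B\xi\|^2\ge(1-3\epsilon)K\xi_+^2\quad\text{for all }x.$$

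Fix such a $B$, and define

$$p=\mathbb P(\exists x:\|\bar A\bar x+B\xi\|\le\eta),\qquad p(k,\ell)=\mathbb P(\exists x:\|\bar A_k\bar x+\ell\xi_+e_1\|\le\eta).$$

We claim that

$$p(K-4,\ell)\ge c_\epsilon p\quad\text{whenever }\ell^2\le(1-5\epsilon)K. \tag{10}$$

To see that this suffices, let $k=\lfloor(1-6\epsilon)K\rfloor$. Rotation invariance gives $\mathbb P(\tau_{\rm lin}>k)\ge\mathbb Ep(k,\chi_k)$, where $\chi_k$ is the norm of a standard vector in $\mathbb R^k$. Since $p(k,\ell)$ decreases in $k$, this is at least $c_\epsilon p/2$. Lemma A.1 then gives $p\le Ce^{-cK}$.

We prove (10) by a second moment argument of the kind used for Marstrand's projection theorem [20]. Rotate so that the range of $B$ lies in a plane $\Pi$ inside the first five coordinates. Split $\bar A$ into its first five rows $A'$ and the rest $A''$. Given $\bar A$, define the compact sets

$$\Omega=\{Q\in O(5):\exists x,\ \|A'\bar x+QB\xi\|^2+\|A''\bar x\|^2\le\eta^2\},$$

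$$N=\{w\in S^4:\exists x,\ (\langle w,A'\bar x\rangle+\ell\xi_+)^2+\|A''\bar x\|^2\le\eta^2\}.$$

Their normalized measures satisfy $\mathbb E|\Omega|=p$ and $\mathbb E|N|=p(K-4,\ell)$.

Choose a witness $x$ measurably for each $Q\in\Omega$. Then $N$ contains every $w$ with $\langle w,QB\xi\rangle=\ell\xi_+$. So it contains a subsphere $\{\langle w,v_Q\rangle=h_Q\}$, where $v_Q\in Q\Pi$ is a unit vector and $|h_Q|\le1-\epsilon$.

Let $T_Q=\{w:|\langle w,v_Q\rangle-h_Q|\le t\}$. For small $t$ we have $|T_Q|\ge c_\epsilon t$. Two-dimensional marginals of $S^4$ have bounded density, so $|T_Q\cap T_{Q'}|\le Ct^2/\sin\vartheta$, where $\vartheta$ is the least angle between $Q\Pi$ and $Q'\Pi$. A $u$-net of the unit circle of $Q\Pi$ gives $\mathbb P_{Q'}(\sin\vartheta\le u)\le Cu^{-1}u^3$. Thus $1/\sin\vartheta$ is integrable.

It follows that $Z(w)=\int_\Omega\mathbf 1_{T_Q}(w)\,dQ$ has $\int Z\ge c_\epsilon t|\Omega|$ and $\int Z^2\le Ct^2|\Omega|$. Hence $|\{Z>0\}|\ge c_\epsilon|\Omega|$. This set lies within distance $C_\epsilon t$ of the compact set $N$. Letting $t\to0$ gives $|N|\ge c_\epsilon|\Omega|$, which proves (10). ∎

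### A.5 The exchange rate on a cascade

The constant enters through two scalar inequalities. For centered jointly Gaussian $g,g'$ and real $s,s'$,

$$\mathbb E\min(g^2,g'^2)\ge\gamma\min(\mathbb Eg^2,\mathbb Eg'^2), \tag{11}$$

$$\mathbb E\min\big((g-s)^2,(g-s')^2\big)\ge\gamma\,\mathbb Eg^2. \tag{12}$$

For (11), shrink the larger variable and normalize both variances to one. Then $S=(g+g')/2$ and $T=(g-g')/2$ are independent. The left side is $\mathbb E(|S|-|T|)^2\ge\operatorname{Var}|S|+\operatorname{Var}|T|=\gamma$.

Inequality (12) is the classical one-bit quantization bound [21]. For standard $g$, its left side is at least $\operatorname{Var}|g-t|$ with $t=|s+s'|/2$. Now $\mathbb E|g-t|=t\,\mathbb P(|g|\le t)+\sqrt{2/\pi}\,e^{-t^2/2}$. Enclosing a square in a disc gives $\mathbb P(|g|\le t)^2\le1-e^{-t^2}$. By Cauchy–Schwarz, $(\mathbb E|g-t|)^2\le t^2+2/\pi$, which proves (12).

**Lemma A.4.** *Let $\phi_\pm(z,w)=\beta(\kappa+\|w+v_\pm z\|^2)$ with $\kappa\ge0$, and let $\phi_0=\min(\phi_+,\phi_-)$. Every cascade functional satisfies $\mathcal P[\phi_0]\ge\gamma\min_\pm\mathcal P[\phi_\pm]$.*

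*Proof.* Constants pass through $\mathcal P$, so we may take $\kappa=0$. Rescale to $\beta=1/2$. By continuity, assume that the $g_l$ are nondegenerate.

On $(l-1,l]$ put $\zeta(t)=\zeta_l$ and $\Sigma(t)=\operatorname{Cov}g_l$. Let $B_t$ start at $g_0$ and have independent Gaussian increments of covariance $\Sigma\,dt$. Let $\mathbb E_t$ denote conditioning on $z$ and on this path up to time $t$. By the Cole–Hopf transform, (4) is the solution at integer times of

$$\partial_t\Phi+\tfrac12\operatorname{tr}(\Sigma\nabla^2\Phi)=\tfrac\zeta2|\nabla\Phi|_\Sigma^2,\qquad \Phi_r=\phi.$$

Set $P_t=(I+\int_t^r\zeta\Sigma)^{-1}$, so that $P_t'=\zeta P_t\Sigma P_t\succeq0$. For a square-integrable random vector $Y$ determined by time $r$, let $M_t=\mathbb E_tY$ and define

$$\mathcal E(Y)=\mathbb E|M_0|^2_{P_0}+\mathbb E\int_0^r\operatorname{tr}(P_t\,d[M]_t)=\mathbb E|Y|_{P_0}^2+\int_0^r\mathbb E|Y-M_t|^2_{P_t'}\,dt. \tag{13}$$

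For $\phi_\pm$, the solution is $\frac12|w+v_\pm z|^2_{P_t}+\frac12\int_t^r\operatorname{tr}(P\Sigma)$. Therefore

$$2\mathcal P[\phi_\pm]=\mathcal E(B_r+v_\pm z).$$

For $\phi_0$, the solution is nonnegative, has at most quadratic growth and satisfies $\nabla^2\Phi\preceq I$. So its gradient grows at most linearly. Solve $dZ=\zeta\Sigma u\,dt+dB$ with $Z_0=g_0$ and $u_t=-\nabla\Phi_t(z,Z_t)$. Let $\sigma$ be the minimizing sign at time $r$, and put $e=Z_r+v_\sigma z$. Itô's formula gives

$$2\mathcal P[\phi_0]=\mathbb E\|e\|^2+\mathbb E\int_0^r\zeta|u_t|_\Sigma^2\,dt .$$

Take $Y=B_r+v_\sigma z=e-\int_0^r\zeta\Sigma u\,dt$, and consider the martingale $N_t=P_0M_0+\int_0^tP\,dM$. By the Itô isometry and the definition of $P$,

$$\mathbb E\langle N_r,Y\rangle=\mathcal E(Y)=\mathbb E\|N_r\|^2+\mathbb E\int_0^r\zeta|N_t|^2_\Sigma\,dt .$$

Since $u$ is adapted, Cauchy–Schwarz gives

$$\mathcal E(Y)=\mathbb E\langle N_r,e\rangle-\mathbb E\int_0^r\zeta\langle N_t,\Sigma u_t\rangle\,dt\le\sqrt{\mathcal E(Y)\cdot2\mathcal P[\phi_0]}.$$

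So $2\mathcal P[\phi_0]\ge\mathcal E(B_r+v_\sigma z)$. We now bound the two terms on the right of (13), for an arbitrary random sign $\sigma$.

The vector $Y-M_t$ equals $B_r-B_t$ plus one of two vectors known at time $t$. Applying (12) along each eigenvector of $P_t'$ gives

$$\mathbb E|Y-M_t|_{P_t'}^2\ge\gamma\,\mathbb E|B_r-B_t|^2_{P_t'}.$$

For the first term, expand $P_0^{1/2}Y$ in an orthonormal basis in which $P_0^{1/2}v_+$ and $P_0^{1/2}v_-$ differ in at most one coordinate. Applying (11) to each coordinate gives

$$\mathbb E|Y|^2_{P_0}\ge\gamma\min_\pm\mathbb E|B_r+v_\pm z|^2_{P_0}.$$

Together, these yield $\mathcal E(Y)\ge\gamma\min_\pm\mathcal E(B_r+v_\pm z)$. ∎

### A.6 Proof of Lemma 3.3

We need one continuity estimate.

**Lemma A.5.** *Let $\langle\cdot\rangle$ be a fixed probability measure on indices $\alpha$. Let $Y_\alpha,Y'_\alpha\ge0$ be random variables with $\mathbb EY_\alpha^{4/3}\le K$, and let $t\ge0$. If $\langle\mathbb P(Y_\alpha>Y'_\alpha+t)\rangle\le\epsilon$, then*

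$$\mathbb E\log\langle e^{-Y'}\rangle\le\mathbb E\log\langle e^{-Y}\rangle+t+\omega_K(\epsilon),\qquad\text{where }\lim_{\epsilon\to0}\omega_K(\epsilon)=0 .$$

*Proof.* With $\Delta=\langle\mathbf 1\{Y>Y'+t\}\rangle$, we have $\langle e^{-Y'}\rangle\le e^t(\langle e^{-Y}\rangle+\Delta)$. By Jensen's inequality, the error beyond $t$ is at most

$$\log(1+\Delta e^{\langle Y\rangle})\le\Delta e^M+(1+\langle Y\rangle)\mathbf 1\{\langle Y\rangle>M\}.$$

Take expectations with $M=\frac12\log(1/\epsilon)$. ∎

Fix $\delta>0$. We prove Lemma 3.3 with error $3\delta L+o(L)$. Constants here may depend on $\beta$ and $\delta$.

*Step 1: finitely many classes.* Keep the $d$ largest eigenvalues of $G$, and add the remaining trace to $\kappa$. The discarded matrix has norm at most $1/d$ and trace at most one. So $q(a^\pm)$ changes by $O(d^{-1/2})$ in root mean square, and takes the form $\kappa+\|U\bar a+v_\pm z\|^2$, where $U$ has $d$ rows.

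Round $(\kappa,v_+,v_-,(UU^\top)^{1/2})$ to a finite net of the compact parameter set. Keep the factor with orthonormal rows in the polar decomposition of $U$. Call the resulting function the *surrogate* of $q$, and the net point its *class*.

For any measure on costs, the quantities

$$D_\pm=-\mathbb E\log\langle e^{-\beta q(a^\pm)}\rangle,\qquad D_0=-\mathbb E\log\langle e^{-\beta\min_\pm q(a^\pm)}\rangle$$

lie in $[0,\beta]$. By Lemma A.5, we can fix $d$ and the net so that passing to surrogates changes each of them by at most $\delta$.

Adding a row lowers a log-partition function by at most $\beta$ times the Gibbs average of that row's cost, taken without the row. By the Efron–Stein inequality, the log-partition function restricted to any one class has variance $O(L)$. So the left side of Lemma 3.3 exceeds its restriction to the best class by at most $O(\sqrt L)$. Restricting the right side only lowers it. We may therefore assume that there is a single class, with $UU^\top=\Lambda$.

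*Step 2: perturbation.* Enumerate the kernels, and let $p=\lceil\log L\rceil$. Let $h_1,\dots,h_p$ be independent Gaussian fields, indexed by the surrogate $U$, whose covariances are the first $p$ kernels. Each has variance at most one.

Consider $i$ independent rows of cost $\min_\pm q(a^\pm)$, together with $j_+$ rows of cost $q(a^+)$ and $j_-$ rows of cost $q(a^-)$, where $i+j_++j_-\le L$. Let $\mathcal H(q)$ be the total cost, and put

$$\varphi(\lambda)=\log\Big\langle\exp\Big(-\beta\mathcal H+L^{3/8}\sum_{l\le p}\lambda_lh_l\Big)\Big\rangle,\qquad F_{i,j}(\lambda)=\mathbb E\varphi(\lambda),$$

$$F^*(i,k)=\max_{j_++j_-=k}\ \max_{\lambda\in\mathbb R^p}\ \big[F_{i,j}(\lambda)-8pL^{3/4}\|\lambda-\mathbf 1\|^2\big].$$

Jensen's inequality gives $0\le F_{i,j}(\lambda)-F_{i,j}(0)\le L^{3/4}\|\lambda\|^2/2$. Hence maximizers exist and satisfy $\|\lambda-\mathbf 1\|\le1/2$. Also

$$F^*(i,k)=\max_{j_++j_-=k}F_{i,j}(0)+o(L). \tag{14}$$

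*Step 3: the identities hold at a maximizer.* Let $(j,\lambda)$ attain $F^*(i+1,k)$, and let $t=L^{-1/8}$. By maximality, the second difference of $F_{i+1,j}$ at $\lambda$, with step $te_l$, is at most $16p\sqrt L$. One row changes $F$ by at most $\beta$, so the corresponding second difference of $F_{i,j}$ is $O(p\sqrt L)$.

Let $\langle\cdot\rangle'$ be the Gibbs measure of the system $(i,j,\lambda)$. Define the number $E_l$ by $2L^{1/4}E_l=F_{i,j}(\lambda+te_l)-F_{i,j}(\lambda-te_l)$. By Jensen's inequality,

$$L^{1/4}\,\mathbb E\langle|h_l-E_l|\rangle'\le\mathbb E\log\sum_\pm e^{\varphi(\lambda\pm te_l)-\varphi(\lambda)\mp L^{1/4}E_l}=O(p\sqrt L).$$

For the last step, each exponent has mean equal to half the second difference. Its standard deviation is $O(\sqrt L)$, by the Efron–Stein and Gaussian Poincaré inequalities.

For $|f|\le1$, it follows that

$$\mathbb E\langle fh_l(U_1)\rangle'-\mathbb E\langle f\rangle'\,\mathbb E\langle h_l\rangle'=O(pL^{1/4}).$$

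Since the self-overlap is constant, Gaussian integration by parts identifies this difference with $-r\lambda_lL^{3/8}$ times the expression in (3). As $\lambda_l\ge1/2$, (3) holds for the first $p$ kernels with error $O(pL^{-1/8})$.

*Step 4: interpolation.* Let $D_0$ and $D_\pm$ be the one-row decrements for $\langle\cdot\rangle'$, averaged over its randomness. For all large $L$,

$$D_0\ge\gamma\min(D_+,D_-)-3\delta .$$

Otherwise some sequence of counterexamples would share one class and satisfy (3). Applying (5) and Lemma A.4 to their surrogates would give a contradiction.

Let $\Theta=F_{i,j}(\lambda)-8pL^{3/4}\|\lambda-\mathbf 1\|^2$. Then

$$F^*(i+1,k)=\Theta-D_0,\qquad \Theta\le F^*(i,k),\qquad \Theta-\min(D_+,D_-)\le F^*(i,k+1).$$

Hence

$$F^*(i+1,k)\le(1-\gamma)F^*(i,k)+\gamma F^*(i,k+1)+3\delta .$$

Iteration gives $F^*(L,0)\le\mathbb EF^*(0,\mathrm{Bin}(L,\gamma))+3\delta L$. Since $F^*(0,\cdot)$ is $\beta$-Lipschitz, we may replace the binomial by $\lfloor\gamma L\rfloor$ at a cost of $O(\sqrt L)$. Finally apply (14), and move the maximum over $j$ inside the average. ∎

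### A.7 Proof of Theorem 3.1

Fix $\delta\in(0,1)$, and let $R$ refer to $\mathcal D^*$. Put

$$m=\lceil(1+\delta)\mu/\gamma\rceil,\qquad m'=\lceil\delta\mu\rceil,\qquad M=m+m'.$$

We show that $\mathbb P(\tau_{\rm ph}>M)\to0$ as $\mu\to\infty$, uniformly over problems with $\mathbb E\tau_{\rm lin}\le\mu$.

*Step 1: every pattern is nearly refuted.* We claim that

$$\mathbb E\max_{\sigma\in\{\pm\}^m}R(W_\sigma)=o(\mu). \tag{15}$$

Fix a large $\beta$, and then a large $L$. Put $J=\lfloor m/L\rfloor$ and $k=\lfloor\gamma L\rfloor$, so that $Jk\ge(1+\delta/2)\mu$ for large $\mu$. The $j$-th hybrid has $j$ blocks of $L$ rows with arbitrary signs, and $J-j$ blocks of $k$ rows with sorted signs. Define

$$Z_j=e^{\beta\sqrt\mu}+\operatorname{avg}_\sigma e^{\beta R(W_\sigma)},$$

where the average is over all patterns allowed in that hybrid.

To compare $Z_j$ with $Z_{j-1}$, condition on their $J-1$ common blocks. The same formula for those blocks alone defines a Gibbs measure. Its states are the matrices $W_\sigma$, with costs $q_{W_\sigma}$, and one extra state for the term $e^{\beta\sqrt\mu}$, whose drop and cost are zero. States with $R<\sqrt\mu/2$ have total mass at most $e^{-\beta\sqrt\mu/2}$. Lemma 3.2(b) applies to all the other matrices.

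In the block with arbitrary signs, bound the average over signs above by the maximum. In the sorted block, bound it below by the maximum divided by $k+1$. By Lemmas 3.2 and A.5, replacing drops by sums of costs incurs an error of at most $10\beta+o(1)$ on each side. Lemma 3.3 then gives, for large $L$ and $\mu$,

$$\mathbb E\log Z_j-\mathbb E\log Z_{j-1}\le L+20\beta+\log(k+1)+o(1)\le2L .$$

The hybrid $Z_0$ has $(k+1)^J$ patterns. For each of them, Lemma A.3 gives

$$\mathbb ER(W_\sigma)=\sum_{r\ge0}\mathbb P(W_\sigma+S_r\in\mathcal D^*)\le C_\delta e^{-c_\delta Jk}.$$

When $L$ is large, the sum over these patterns tends to zero. So $\mathbb E\log Z_0\le\beta\sqrt\mu+1$ for large $\mu$.

On the other hand, $\log Z_J\ge\beta\max_\sigma R(W_\sigma)-m\log2$, and the unused rows only decrease $R$. The left side of (15) is therefore at most $3m/\beta+\sqrt\mu+1$. Since $\beta$ was arbitrary, (15) follows.

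*Step 2: unbalanced patterns.* Let $\epsilon>0$ be a small absolute constant. Suppose that $W_\sigma\in\mathcal D^*$ for a pattern $\sigma\in\{\pm\}^M$ in which one sign occurs at most $2\epsilon M$ times. Then some competitor fits the linear equations, to within $\eta$, on at least $(1-2\epsilon)M$ rows. Since $M\ge2\mu$, Lemma A.1 bounds the probability of this by

$$\sum_{i\le2\epsilon M}\binom Mi e^{-cM}=o(1).$$

If instead a surviving pattern uses each sign more than $2\epsilon M$ times, permute the rows at random. With probability $1-o(1)$, each sign then occurs at least $\epsilon m'$ times among the last $m'$ rows. By exchangeability, it suffices to exclude patterns with this last property.

*Step 3: the final batch.* Condition on the first $m$ rows, and on the values $z_i$ in the last $m'$ rows. With probability $1-o(1)$, the sum of $z_i^2$ over any $\epsilon m'$ of those rows is at least $c_1m'$, for an absolute constant $c_1\in(0,1)$. For each remaining pattern, the special columns $B$ of the last $m'$ rows then satisfy $B^\top B\succeq c_1m'I$.

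Let $r=\lfloor c_1m'/4\rfloor$, and let $B'$ be the special columns of $r$ standard rows. By Markov's inequality, $B'^\top B'\preceq c_1m'I$ with probability at least $1/2$. For any such $B'$, append two rows, and then zero rows, to obtain an $m'\times 2$ matrix with Gram matrix $B^\top B$. This matrix is a rotation of $B$. That rotation leaves the law of the other columns unchanged, and deleting rows preserves membership in $\mathcal D^*$.

Let $W$ be the Gram matrix of the pattern on the first $m$ rows. By the preceding comparison and Lemma A.2, the pattern survives with conditional probability at most

$$2\,\mathbb P(\tau_W>r)\le2C_\theta e^{C_\theta R(W)-\theta r}.$$

Choose $\theta=\theta(\delta)$ so that $\theta r\ge2M$ for large $\mu$. By (15), with probability $1-o(1)$ we have $C_\theta R(W)\le M$ for all patterns at once. A union bound gives $2^{M+1}C_\theta e^{-M}=o(1)$. By (2), $\mathbb P(\tau_{\rm ph}>M)\to0$.

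*Conclusion.* Take $\mu$ to be the larger of $\mathbb E\tau_{\rm lin}$ and a sufficiently large constant depending on $\delta$. Then $\mathbb P(\tau_{\rm ph}>M)\le\delta$, and (1) gives $\mathbb E\tau_{\rm ph}\le M/(1-\delta)$.

If $\mathbb P(\tau_{\rm lin}\le m_0)\ge1/2$, then $\mathbb E\tau_{\rm lin}\le2m_0$ by (1). Lemma A.1 and Chebyshev's inequality improve this to $\mathbb E\tau_{\rm lin}\le m_0+2\sqrt{Vm_0}$. Rescaling $\delta$ proves both upper bounds, and Section 4 proves sharpness. ∎
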